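# THE FRACTIONAL LOCALITY GAP OF k-MEDIAN AND FACILITY LOCATION HEURISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locality gap compares a local optimum with the best integral solution. We compare it with the best *fractional* solution, for the metric problems and neighborhoods studied by Arya et al. [*SIAM J. Comput.*, 33 (2004), pp. 544–562]. For k-median, a local optimum under single swaps costs at most 5 times the value of the standard linear program. Under swaps of up to $p\le k$ facilities, it costs at most $3+2/p$ times the value of the program with $k-p+1$ medians. Both constants are tight. Against the program with $k$ medians the ratio is at most $3+O(p^{-1/3})$. The proof of the $3+2/p$ bound is an algorithm. Given any solution on $N$ points, it finds an improving multiswap or a dual solution certifying the bound in $O(N^2\log N)$ time, whatever the value of $p$. For uncapacitated facility location, and for capacitated facility location with unlimited copies, the ratio to the linear program is exactly 3. The last result also determines the ordinary locality gap of the capacitated neighborhood, which Arya et al. left between 3 and 4.

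**Key words.** local search, locality gap, linear programming duality, facility location

**AMS subject classifications.** 68W25, 90B80, 90C59

## 1. Introduction.

A location problem is often attacked with two separate tools. Local search produces a solution, and a linear programming (LP) relaxation produces a lower bound against which that solution is judged. Each tool has its own worst-case theory. The *locality gap* bounds the ratio of a local optimum to the global optimum, and the *integrality gap* bounds the ratio of the global optimum to the LP value. Both involve the global optimum, which is hard to compute. The ratio that one can observe is that of the local optimum to the LP value, and we call its supremum the *fractional locality gap*. It lies between the locality gap and the product of the two gaps. Do the two losses compound?

Arya et al. [3] proved that for metric k-median, swapping up to $p$ facilities at a time has locality gap $3+2/p$. A step of their algorithm examines $N^{O(p)}$ neighbors, where $N$ is the number of points. For uncapacitated facility location (UFL) with additions, drops, and swaps they proved a gap of 3. For capacitated facility location with unlimited copies (∞-CFL) they introduced an operation that opens several copies of one facility and closes a set of others. They placed its locality gap between 3 and 4 and asked for the exact value. Gupta and Tangwongsan [13] simplified the analysis for k-median and UFL. Cohen-Addad et al. [11] reached $2.836+\epsilon$ for k-median by modifying the objective, in an analysis that gives the local optimum a constant number of extra medians. These proofs build their test moves from an integral optimum. Charikar and Guha [7] did compare with fractional solutions, for a UFL neighborhood that adds one facility and drops many. We know of no such analysis for k-median.

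A second line of work starts from the LP. Jain and Vazirani [14] obtained a primal-dual 6 approximation for k-median, and Charikar and Li [8] rounded the LP within a factor of 3.25. Archer, Rajagopalan, and Shmoys [2] bounded the integrality gap by 3, without a polynomial time algorithm. Ahmadian et al. [1], working on k-means and Euclidean k-median, made this approach polynomial at a loss of $1+\epsilon$. Multiplying the bounds of [2] and [3] gives a fractional locality gap of at most 15 for single swaps and $9+6/p$ for multiswaps. The integrality gap is at least 2, so no product of this kind can go below $6+4/p$. Byrka et al. [6] recently reached 1.9999 times the LP value with $k+O(1)$ medians, which still gives a product of about $6+4/p$.

Better approximation ratios are available by other methods. For k-median these include $2+\epsilon$ [10], 1.95 [5], and an announced $1+2/e+\epsilon$ [17], and for ∞-CFL there is a 2 approximation [15]. We do not improve these ratios. Our results concern *every* local optimum of the classical heuristics, and the work needed to improve or certify a given solution.

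**Our results.** Let $LP(r)$ be the value of the k-median relaxation with $r$ medians. All instances are metric.

1. For $1\le p\le k$, every $p$-swap local optimum with $k$ medians costs at most $(3+2/p)\,LP(k-p+1)$, and the constant is tight for every $p$. In particular, the fractional locality gap of single swaps is exactly 5.
2. This bound needs only $k+1$ of the neighbors, and they can be computed in $O(N^2\log N)$ time for any $p$. If none of them is cheaper than the current solution, we obtain a dual solution that proves the bound.
3. With $k$ medians on both sides, the fractional locality gap of $p$-swaps lies between $3+2/p$ and $3+O(p^{-1/3})$. We do not determine it exactly for $p\ge2$. The proof includes a short, strongly polynomial algorithm that finds $k$ medians of cost at most $3\,LP(k)$, which is the bound of [2] with no loss.
4. For UFL and ∞-CFL, the neighborhoods of [3] have fractional locality gap exactly 3. Hence the ordinary locality gap of the ∞-CFL neighborhood is 3.

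Section 2 sets up notation and proves two basic lemmas. Section 3 treats k-median, and sections 4 and 5 treat UFL and ∞-CFL. Section 6 lists what remains open.

## 2. Notation and preliminaries.

We are given nonempty sets $F$ of facilities and $C$ of clients, and a metric $c$ on the $N$ points of $F\cup C$. Distinct points may be at distance zero. We write $c_{xy}$ for a distance and $c(x,A)=\min_{a\in A}c_{xa}$, with $c(x,\emptyset)=\infty$. We also write $z^+=\max(z,0)$.

For a solution $A$, the service cost of client $j$ is $A_j$, and $N_A(a)$ is the set of clients served by $a\in A$. Without capacities, $A_j=c(j,A)$. The current solution is always $S$, and
$$g_{oj}=(S_j-c_{oj})^+$$
is the *gain* of client $j$ from facility $o$.

For k-median, $cost(A)=\sum_jA_j$. A *$p$-swap neighbor* of a set $S$ of $k$ facilities is a set of $k$ facilities, at most $p$ of which lie outside $S$. We call $S$ a *$p$-swap local optimum* if no such neighbor is cheaper. Closing $s\in A$ costs client $j$ an extra $(c(j,A-s)-c_{sj})^+$. Therefore
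$$cost(B-s)-cost(B)\le cost(A-s)-cost(A)\qquad\text{for } s\in A\subseteq B. \tag{1}$$

A *fractional solution* is a pair $(x,y)$ with
$$\sum_{o\in F}x_{oj}=1,\qquad 0\le x_{oj}\le y_o\qquad(j\in C,\ o\in F). \tag{2}$$
For $r\ge1$, $LP(r)$ is the minimum of $\sum_{o,j}c_{oj}x_{oj}$ subject to (2) and $\sum_oy_o\le r$. We use weak duality in the following form.

**Lemma 2.1.** *Let $\gamma>0$. If $\sum_j(\alpha_j-\gamma c_{oj})^+\le\Lambda$ for every $o\in F$, then $\sum_j\alpha_j\le\gamma\,LP(r)+r\Lambda$.*

*Proof.* Let $(x,y)$ attain $LP(r)$. By (2), $\alpha_j\le\gamma\sum_ox_{oj}c_{oj}+\sum_oy_o(\alpha_j-\gamma c_{oj})^+$. Sum over $j$. ∎

A function $h$ on $F\cup C$ is *Lipschitz* if $|h(x)-h(x')|\le c_{xx'}$ for all $x,x'$. A set $J\subseteq F$ is *$h$-separated* if $c_{oo'}\ge\min(h(o),h(o'))$ for all distinct $o,o'\in J$. The balls of radius $h(o)/2$ around the members of such a set may overlap. The next lemma shows that a client can nevertheless pay toward all of them.

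**Lemma 2.2 (packing).** *If $h$ is Lipschitz and $J\ne\emptyset$ is $h$-separated, then every client $j$ satisfies*
$$c(j,J)+\sum_{o\in J}\bigl(h(o)-2c_{oj}\bigr)\le h(j).$$

*Proof.* List $J$ as $o_1,\dots,o_t$ in nondecreasing order of $h$, and put $a_i=c_{o_ij}$. For $i<t$, separation gives $h(o_i)\le a_i+a_{i+1}$, so $h(o_i)-2a_i\le a_{i+1}-a_i$. Since $h$ is Lipschitz, $h(o_t)-2a_t\le h(j)-a_t$. These bounds add up to $h(j)-a_1\le h(j)-c(j,J)$. ∎

## 3. The k-median problem.

A fractional optimum does not tell us which swaps to test. We therefore construct the swaps together with a dual solution. We fix a price $\Lambda$ and ask the clients of each open facility to raise this amount. If other facilities stop them from doing so, those facilities form a multiswap that replaces the open one.

Two ingredients come from earlier work. Assigning each facility to its nearest open facility is the device of [13]. The radii are a variant of those of Mettu and Plaxton [16], whose connection with LP duality is due to [2]. A facility location algorithm is also used to generate local moves in [9].

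### 3.1. A local search procedure.

Let $S$ be any set of $k$ facilities, let $1\le p\le k$, and put $\theta=1/(p+1)$. The following procedure, which we call `Swap-hunt`, produces a list of *candidates*.

**Step 1 (drops).** Put $S^0=S$. For $i=1,\dots,p$, obtain $S^i$ from $S^{i-1}$ by closing a facility whose removal increases the cost least, and let $\mu_i$ be the increase. By (1), $\mu_1\le\dots\le\mu_p$. If $p=k$, then $\mu_p=\infty$. Put $T=S^{p-1}$, so that $|T|=k-p+1$ and $T_j\ge S_j$.

**Step 2 (price).** Let $\lambda=\max_o\sum_jg_{oj}$, attained at $o^*$. Let $\Lambda$ be the median of the three numbers $\lambda$, $\mu_p$, and $2\lambda$. Thus $\lambda\le\Lambda\le2\lambda$. The first candidate is $S^1+o^*$. By (1),
$$cost(S^1+o^*)\le cost(S)-\lambda+\mu_1. \tag{3}$$

**Step 3 (cells).** Assign every facility and every client to a nearest member of $T$. Let $F_s$ and $C_s$ be the facilities and clients assigned to $s$. Put $R_o=c(o,T)$ for each facility $o$, and put $T'_j=c(j,T-s)$ for $j\in C_s$.

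**Step 4 (radii).** For $o\in F_s$ and $\rho\in[R_o,\infty]$, define
$$b_{oj}(\rho)=\begin{cases}\min\{T'_j,\ \rho+\min(c_{oj},T_j)\}&\text{if } j\in C_s,\\ c_{oj}+R_o&\text{if } j\notin C_s.\end{cases}$$
The *bid* of $j$ for $o$ is
$$w_{oj}(\rho)=\bigl(b_{oj}(\rho)-T_j-2c_{oj}+(1-\theta)(S_j-c_{oj})\bigr)^+.$$
Since $R_o\le c_{oj}+T_j$, we have
$$w_{oj}(\rho)\le(1-\theta)g_{oj}\qquad\text{if } j\notin C_s\text{ or }\rho=R_o. \tag{4}$$
The total bid $\sum_jw_{oj}(\rho)$ is continuous and nondecreasing, and by (4) it is at most $\Lambda$ at $\rho=R_o$. The *radius* $\rho_o$ is the least finite $\rho\ge R_o$ at which the total equals $\Lambda$, or $\infty$ if there is none. We write $b_{oj}$ and $w_{oj}$ for the values at $\rho_o$. Then
$$\sum_jw_{oj}\le\Lambda,\quad\text{with equality if }\rho_o<\infty. \tag{5}$$
If $|T|=1$, the total bid is unbounded, so all radii are finite.

**Step 5 (replacements).** Consider $s\in T$. If no facility of $F_s$ has finite radius, put $h_s\equiv\infty$ and $I_s=\emptyset$. Otherwise define the Lipschitz function
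$$h_s(x)=\min_{o\in F_s}\bigl(\rho_o+\min(c_{xo},c_{xs})\bigr),$$
and call $o\in F_s$ *tight* if $h_s(o)=\rho_o$. Start with $I_s=\emptyset$, scan the tight facilities in nondecreasing order of radius, and add $o$ to $I_s$ whenever $c(o,I_s)>\rho_o$. If $t=|I_s|$ satisfies $1\le t\le p$, list the candidate
$$(S^{t-1}-s)\cup I_s.$$

There are at most $k+1$ candidates. Each has at most $k$ facilities, of which at most $p$ lie outside $S$. Padding it with members of $S$ gives a $p$-swap neighbor that costs no more.

The procedure needs $O(N^2\log N)$ arithmetic operations. After sorting the distances from each client, Step 1 takes $O(N^2)$ time if we track each client's two nearest facilities in every $S^i$. Each total bid is piecewise linear with $O(N)$ breakpoints, so a radius takes $O(N\log N)$ time. Step 5 takes $O(N^2)$ time. The candidate for $s$ is evaluated in $O(N|I_s|)$ time, and the sets $I_s$ are disjoint.

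### 3.2. The analysis.

For $j\in C_s$, define the *payment* $\tau_j$ and the dual value $\alpha_j$ by
$$\tau_j=\min\{T'_j,h_s(j)\}-T_j,\qquad \alpha_j=(1-\theta)S_j+\tau_j.$$
Payments are finite. They are nonnegative because $c_{js}=T_j$ and $\rho_o+c_{oj}\ge R_o+c_{oj}\ge T_j$. Write $\tau(s)=\sum_{j\in C_s}\tau_j$.

**Lemma 3.1 (feasibility).** *Every $o\in F$ satisfies $\sum_j(\alpha_j-(3-\theta)c_{oj})^+\le\Lambda$.*

*Proof.* Let $o\in F_s$. Every client has $T_j+\tau_j\le b_{oj}$. For $j\in C_s$ this follows from the definition of $h_s$. For $j\notin C_s$ it follows from $T'_j\le c_{js}\le c_{oj}+R_o$. Hence
$$\alpha_j-(3-\theta)c_{oj}=\tau_j-2c_{oj}+(1-\theta)(S_j-c_{oj})\le w_{oj},$$
and (5) completes the proof. ∎

It remains to show that $\tau(s)\ge\Lambda$ unless some candidate improves on $S$. For the next three lemmas fix $s\in T$. Put $\tau^s_j=\tau_j$ for $j\in C_s$, and $\tau^s_j=0$ for all other clients.

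**Lemma 3.2 (covering).** *Every client satisfies $c(j,I_s)\le h_s(j)$.*

*Proof.* We may assume that $h_s$ is finite. A facility of least radius in $F_s$ is tight, so the first facility $o_1$ put in $I_s$ has least radius. If $h_s(j)=\rho_o+c_{js}$ for some $o\in F_s$, then $c_{jo_1}\le c_{js}+R_{o_1}\le c_{js}+\rho_o$, as required.

Otherwise $h_s(j)=\rho_o+c_{jo}$ for some $o\in F_s$. Then $\rho_o\ge h_s(o)\ge h_s(j)-c_{jo}=\rho_o$, so $o$ is tight. The scan ensures that $c(o,I_s)\le\rho_o$, and the claim follows. ∎

**Lemma 3.3.** *Let $j$ be a client, and let $J\subseteq I_s$ be a nonempty set with $w_{oj}>0$ for all $o\in J$. With $a=c(j,J)$,*
$$\sum_{o\in J}w_{oj}\le\tau^s_j-(a-T_j)^++(1-\theta)(S_j-a)^+. \tag{6}$$

*Proof.* Put $h(x)=\min\{h_s(x),T'_j\}$ if $j\in C_s$, and $h(x)=c(x,T)$ otherwise. In both cases $h$ is Lipschitz, $h(j)=T_j+\tau^s_j$, and $h(o)\le\rho_o$ for $o\in J$. By the scanning rule, $J$ is $h$-separated.

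We claim that $b_{oj}\le h(o)+\min(c_{oj},T_j)$ for $o\in J$. If $j\in C_s$, this holds because $h(o)=\min(\rho_o,T'_j)$. If $j\notin C_s$, then (4) and $w_{oj}>0$ give $c_{oj}<S_j\le T_j$, and the claim holds with equality.

Since $w_{oj}>0$, the claim yields
$$w_{oj}\le h(o)-2c_{oj}+\bigl[(1-\theta)(S_j-c_{oj})^+-(T_j-c_{oj})^+\bigr].$$
The bracket is nonpositive because $S_j\le T_j$. Keep it for one member of $J$ nearest to $j$, and discard it for the others. Lemma 2.2 then gives
$$\sum_{o\in J}w_{oj}\le T_j+\tau^s_j-a+(1-\theta)(S_j-a)^+-(T_j-a)^+,$$
which is (6). ∎

We use (6) in two ways. A large set $I_s$ forces large payments directly, and a small one gives a swap that we can test.

**Lemma 3.4.**

(i) *For every integer $0\le t\le|I_s|$, we have $\tau(s)\ge t\,(\Lambda-(1-\theta)\lambda)$.*

(ii) *If $T\subseteq U\subseteq S$, then $cost((U-s)\cup I_s)\le cost(U)+\tau(s)-|I_s|\Lambda$.*

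*Proof.* For (i), take $I\subseteq I_s$ of size $t$. Every client satisfies
$$\sum_{o\in I}w_{oj}\le\tau^s_j+(1-\theta)\sum_{o\in I}g_{oj}.$$
This is trivial if all these bids vanish, and otherwise it follows from (6). Summing over $j$ and using (5), we get $t\Lambda\le\tau(s)+t(1-\theta)\lambda$.

For (ii), put $W=(U-s)\cup I_s$. By (5), it suffices to show that every client satisfies
$$W_j+\sum_{o\in I_s}w_{oj}\le U_j+\tau^s_j. \tag{7}$$
Let $J=\{o\in I_s: w_{oj}>0\}$ and $a=c(j,J)$. There are two cases.

1. Suppose $c(j,U-s)=U_j$. If $J=\emptyset$, then (7) is immediate. Otherwise $W_j\le U_j-(U_j-a)^+\le U_j-(S_j-a)^+$, and adding (6) gives (7).
2. Suppose $s$ is the unique facility of $U$ nearest to $j$. Then $j\in C_s$ and $U_j=T_j$. If $J=\emptyset$, Lemma 3.2 gives $W_j\le\min\{T'_j,h_s(j)\}=U_j+\tau_j$. Otherwise $W_j\le a\le T_j+(a-T_j)^+-(S_j-a)^+$, and adding (6) gives (7). ∎

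**Lemma 3.5 (payment).** *If every candidate costs at least $cost(S)-\delta$, where $\delta\ge0$, then $\tau(s)\ge\Lambda-\delta$ for every $s\in T$.*

*Proof.* Let $t=|I_s|$.

1. Suppose $t=0$. Lemma 3.4(ii) with $U=T$ gives $\tau(s)\ge\mu_p$. By (3), $\lambda\le\mu_1+\delta$. Hence $\Lambda\le\max(\lambda,\mu_p)\le\mu_p+\delta$.
2. Suppose $t\ge p+1$. Lemma 3.4(i) gives $\tau(s)\ge(p+1)\Lambda-p\lambda\ge\Lambda$.
3. Suppose $t\ge2$ and $\Lambda=2\lambda$. Lemma 3.4(i) gives $\tau(s)\ge2(\Lambda-\lambda)=\Lambda$.
4. Otherwise $1\le t\le p$, and either $t=1$ or $\Lambda<2\lambda$. The latter implies $\Lambda\ge\mu_p$. In both situations $cost(S^{t-1})\le cost(S)+(t-1)\Lambda$. By Lemma 3.4(ii), the candidate for $s$ costs at most $cost(S)+\tau(s)-\Lambda$. Hence $\tau(s)\ge\Lambda-\delta$. ∎

Under the hypothesis of Lemma 3.5, Lemmas 2.1 and 3.1 give, for every $r\ge1$,
$$(1-\theta)\,cost(S)\le(3-\theta)\,LP(r)+(r-|T|)\Lambda+|T|\delta. \tag{8}$$
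Take $r=|T|$ and $\delta=0$, and note that $(3-\theta)/(1-\theta)=3+2/p$. This proves our main theorem.

**Theorem 3.6.** *Let $S$ be a set of $k$ facilities in a metric k-median instance, and let $1\le p\le k$. In $O(N^2\log N)$ time,* `Swap-hunt` *finds either a cheaper $p$-swap neighbor of $S$ or a dual solution proving that*
$$cost(S)\le(3+2/p)\,LP(k-p+1).$$
*In particular, every $p$-swap local optimum satisfies this inequality, and every single-swap local optimum costs at most $5\,LP(k)$.*

The procedure may overlook improving swaps, but only when $S$ already meets the bound. To limit the number of steps, we move only when a candidate saves more than $\delta=\epsilon\,cost(S)/(2k)$, where $0<\epsilon<1$. For integer distances and initial cost $K$, there are then $O((k/\epsilon)\log(K+2))$ steps. By (8), the guarantee weakens by a factor of at most $1/(1-\epsilon)$.

### 3.3. Opening exactly k facilities.

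To compare multiswaps with $LP(k)$, we need an integral solution of cost at most $3\,LP(k)$. Its existence is proved in [2], which also gives a Lagrangian-multiplier preserving version of the Mettu–Plaxton algorithm. Lemma 2.2 frees this algorithm from its greedy order, so that any maximal separated set of tight facilities will do. We can then repair such a set one deletion at a time as the price rises, a technique taken from [1].

**Theorem 3.7.** *For metric k-median, a set of at most $k$ facilities of cost at most $3\,LP(k)$ can be found deterministically in strongly polynomial time.*

*Proof.* For a price $z\ge0$, let $r_o(z)$ be the largest $r$ with $\sum_j(r-2c_{oj})^+=z$. This function is continuous and piecewise linear, has at most $|C|$ pieces, and tends to infinity. Put
$$H_z(x)=\min_{o\in F}\,(c_{xo}+r_o(z)).$$
In this proof, $o$ is *tight at $z$* if $H_z(o)=r_o(z)$. The function $H_z$ is Lipschitz, so every facility attaining the minimum for some $x$ is tight.

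A *$z$-net* is an $H_z$-separated set $I$ of tight facilities such that $c(j,I)\le H_z(j)$ for all clients. For a $z$-net,
$$c(j,I)+\sum_{o\in I}(r_o(z)-2c_{oj})^+\le H_z(j).$$
Indeed, if some term of the sum is positive, we apply Lemma 2.2 to the facilities with positive terms. Otherwise the inequality is part of the definition. Also, $H_z(j)-3c_{oj}\le r_o(z)-2c_{oj}$ for every $o\in F$. Summing over clients and using Lemma 2.1, we get
$$cost(I)+z|I|\le\sum_jH_z(j)\le3\,LP(k)+zk.$$
It is therefore enough to find a $0$-net of size at most $k$, or any net of size exactly $k$.

Say that distinct facilities $o,o'$ *conflict* at $z$ if $c_{oo'}<\min(r_o(z),r_{o'}(z))$. Tightness and conflicts are determined by $O(N^2)$ comparisons between functions with $O(N)$ linear pieces. So we can compute $0=z_0<\dots<z_M<z_{M+1}=\infty$, with $M=O(N^3)$, such that the set $V_i$ of tight facilities and the conflict relation are constant on each open interval $(z_i,z_{i+1})$. By continuity, the following hold at each finite endpoint $z$ of this interval.

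(a) Every member of $V_i$ is tight at $z$.

(b) For every client $j$, some member of $V_i$ attains $H_z(j)$.

(c) The distance $c_{oo'}$ is at most $\min(r_o(z),r_{o'}(z))$ if the pair conflicts on the interval, and at least this minimum if it does not.

Start with $I=\emptyset$ and run phases $i=0,\dots,M$. Phase $i$ uses the conflicts of the $i$th interval. To *complete* $I$, we repeatedly add a facility of $V_i\setminus I$ that conflicts with no member, until none is left. The phase begins by completing $I$. Then, while some member lies outside $V_i$ or conflicts with another member, it deletes one such member and completes $I$ again. A facility added during a phase is not deleted later in that phase, so a phase makes at most $|F|$ deletions.

We claim that each completed set in phase $i$ is a $z_i$-net, and that for $i<M$ the last one is also a $z_{i+1}$-net. The members inherited from the previous phase are tight and separated at $z_i$ by induction. Additions preserve these properties by (a) and (c). After a completion, each $o\in V_i$ belongs to $I$ or conflicts with a member, so $c(o,I)\le r_o(z_i)$ by (c). With (b), this gives $c(j,I)\le H_{z_i}(j)$. At the end of the phase, $I\subseteq V_i$ and $I$ has no conflicts, so the same reasoning applies at $z_{i+1}$.

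If the first completed set has size at most $k$, we return it. Otherwise, note that the size falls by at most one from each completed set to the next. All pairs conflict on the last interval, so the final size is 1. Hence some completed set has size exactly $k$. ∎

### 3.4. Multiswaps with equal budgets.

With $r=k$, inequality (8) loses the additive term $(p-1)\Lambda$. This matters only if the price is large, and then every open facility is expensive to close. In that case multiswaps come close to the integral optimum. The next lemma is a version of known arguments for stable instances [4, 12], with the assumption placed on $S$.

**Lemma 3.8.** *Let $k\ge2$ and $0<\epsilon<1/4$. Let $S$ be a $p$-swap local optimum in which closing any one facility increases the cost by at least $\mu>0$. If $p\ge4\,cost(S)/(\epsilon\mu)$, then $(1-4\epsilon)\,cost(S)\le cost(O)$ for every set $O$ of $k$ facilities.*

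*Proof.* We may assume that $cost(O)\le cost(S)$. Put $D_s=c(s,S-s)$, so that $|N_S(s)|\,D_s\ge\mu$. The open balls of radius $D_s/2$ around the facilities $s\in S$ are disjoint. Call $s$ *paired* if its ball contains exactly one facility $o_s\in O$ and $c_{so_s}\le\epsilon D_s$.

Let $a$ be the number of $s\in S$ with $c(s,O)>\epsilon D_s$. Each such $s$ has $\sum_{j\in N_S(s)}(S_j+O_j)>\epsilon\mu$, so $a\le2\,cost(S)/(\epsilon\mu)$. The other $k-a$ balls each contain a facility of $O$, so at most $a$ of them contain more than one. Hence at most $2a\le p$ facilities of $S$ are unpaired.

For each paired $s$, consider the swap of $s$ for $o_s$. Consider one further swap that exchanges all remaining facilities of $S$ for all remaining facilities of $O$. Fix a client $j$, served by $s$ in $S$ and by $o$ in $O$. Its cost can rise only in the swap that closes $s$. We claim that its total change over all these swaps is at most $O_j-S_j+2\epsilon(S_j+O_j)$.

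1. If the swap that closes $s$ also opens $o$, send $j$ to $o$ in that swap.
2. If $s$ is paired and $o\ne o_s$, then $S_j+O_j\ge D_s/2$. Sending $j$ to $o_s$ when $s$ closes costs at most $2\epsilon(S_j+O_j)$ extra. The swap that opens $o$ contributes at most $O_j-S_j$.
3. Otherwise $s$ is unpaired and $o=o_{s'}$ for a paired $s'$. Then $D_{s'}\le c_{ss'}\le S_j+O_j+\epsilon D_{s'}$, so $c_{os'}\le2\epsilon(S_j+O_j)$. Send $j$ to $s'$ when $s$ closes.

This proves the claim. None of the swaps improves $S$, so summing over clients gives $0\le cost(O)-cost(S)+4\epsilon\,cost(S)$. ∎

**Theorem 3.9.** *Let $0<\epsilon<1/4$ and $p\ge4/\epsilon^3$. Every $p$-swap local optimum $S$ of a metric k-median instance satisfies*
$$cost(S)\le\frac{3}{1-4\epsilon}\,LP(k).$$

*Proof.* We may assume that $cost(S)>0$. Let $O$ be the solution of Theorem 3.7, padded to size $k$. If $k\le p$, then $cost(S)\le cost(O)$ and we are done. So assume $k>p$, and let $\lambda$ and $\mu_1$ be as in section 3.1. By (3), $\mu_1\ge\lambda$.

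If $\lambda\ge\epsilon^2cost(S)$, apply Lemma 3.8 with $\mu=\lambda$.

Otherwise run `Swap-hunt` with $q=\lceil1/\epsilon\rceil\le p$ in place of $p$. Then $\theta<\epsilon$ and $(q-1)\Lambda\le2\lambda/\epsilon\le2\epsilon\,cost(S)$. Inequality (8) with $r=k$ and $\delta=0$ gives $(1-3\epsilon)\,cost(S)\le3\,LP(k)$. ∎

### 3.5. Tight example.

The following instance is modeled on that of [3]. It shows that $3+2/p$ cannot be improved, even against an integral solution with only $k-p+1$ medians.

Take $m$ stars. Each has a center and $p+1$ leaves at distance 2 from it, all of them facilities, with $p$ clients at each leaf. One further component has $p$ *hub* facilities and $pm+p$ *outer* facilities. For each pair of a hub and an outer facility, it has one client joined to both by edges of length 1. Distances within a component are shortest path lengths, and the components are very far apart.

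Let $S$ consist of the centers and the outer facilities. Then $k=(p+1)m+p$ and $cost(S)=2p(p+1)m+p^2(m+1)$.

Suppose a swap closes $a\le p$ facilities and opens $b\le p$ facilities in some component. We check that the cost of that component changes by at least $2p(a-b)$.

1. In a star with $a=0$, the change is $-2pb$.
2. In a star with $a=1$, we need $b\ge1$ to avoid a very large cost. The change is then $-2pb+2p(p+1-b)\ge2p(1-b)$.
3. In the last component, the change is at least $2a(p-b)\ge2p(a-b)$.

These bounds sum to zero over the components, so $S$ is a $p$-swap local optimum.

Now open all hubs and all leaves, except for $p-1$ leaves of one star. This uses $k-p+1$ facilities and costs $p^2(m+1)+4p(p-1)$. The ratio of the two costs tends to $3+2/p$ as $m$ grows. Since $LP(k)\le LP(k-p+1)$, the same lower bound holds for equal budgets.

## 4. Uncapacitated facility location.

Here any number of facilities may be opened, and facility $o$ costs $f_o\ge0$. The cost of $S$ is the sum of its facility cost $cost_f(S)$ and its service cost $cost_s(S)$. Let $S$ be locally optimum under adding, dropping, or swapping one facility. Fix any $(x,y)$ satisfying (2), and put
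$$F^*=\sum_of_oy_o,\qquad C^*=\sum_{o,j}c_{oj}x_{oj}.$$
We show that the two inequalities proved in [3] for integral solutions hold for $(x,y)$ as well.

**Lemma 4.1 (service cost).** $cost_s(S)\le F^*+C^*$.

*Proof.* Adding $o$ does not help, so $\sum_jg_{oj}\le f_o$. Hence $cost_s(S)-C^*\le\sum_{o,j}x_{oj}g_{oj}\le F^*$. ∎

**Lemma 4.2 (facility cost).** $cost_f(S)\le F^*+2C^*$.

*Proof.* Define $F_s$, $C_s$, and $R_o$ as in Step 3, with $T=S$. For $j\in C_s$ put $\tau_j(\rho)=\min\{c(j,S-s)-S_j,\ \rho\}$. Let $\rho_s$ be the least $\rho$ for which some $o\in F_s$ satisfies
$$R_o\le\rho\qquad\text{and}\qquad\sum_{j\in C_s}(\tau_j(\rho)-2c_{oj})^+\ge f_o, \tag{9}$$
or $\infty$ if there is none. If $S=\{s\}$, then $\rho_s$ is finite. Put $\tau_j=\tau_j(\rho_s)$.

We first show that $\sum_j(\tau_j-2c_{oj})^+\le f_o$ for each $o\in F_s$. A client outside $C_s$ contributes nothing, since $\tau_j\le c_{oj}+R_o-S_j\le2c_{oj}$. If $\rho_s>R_o$, the bound follows from the minimality of $\rho_s$ and continuity. If $\rho_s\le R_o$, each $j\in C_s$ has $\tau_j-2c_{oj}\le R_o-2c_{oj}\le g_{oj}$, and the gains sum to at most $f_o$. As in Lemma 2.1, it follows that $\sum_j\tau_j\le2C^*+F^*$.

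It remains to show that $f_s\le\sum_{j\in C_s}\tau_j$. If $\rho_s=\infty$, this holds because dropping $s$ does not help. Otherwise let $o$ satisfy (9) at $\rho_s$, and consider $S-s+o$. A client $j\in C_s$ has $c_{oj}-S_j\le R_o\le\rho_s$. Its cost therefore rises by at most $\min(\tau_j,2c_{oj})=\tau_j-(\tau_j-2c_{oj})^+$. Local optimality and (9) give
$$f_s\le f_o+\sum_{j\in C_s}\bigl(\tau_j-(\tau_j-2c_{oj})^+\bigr)\le\sum_{j\in C_s}\tau_j.\qquad∎$$

The example in [3, section 4.3] has a local optimum of cost $3-o(1)$ times the integral optimum. Together with the two lemmas, this gives the following theorem.

**Theorem 4.3.** *For metric UFL, local search with additions, drops, and swaps has fractional locality gap exactly 3.*

## 5. The capacitated facility location problem.

In ∞-CFL, each copy of facility $o$ costs $f_o$ and serves at most $u_o$ clients, where $u_o$ is a positive integer. Clients have unit demands. A solution is a multiset $S$ of copies, and its service cost is that of a cheapest feasible assignment. A fractional solution satisfies (2) and
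$$\sum_jx_{oj}\le u_oy_o\qquad(o\in F). \tag{10}$$
We fix one and define $F^*$ and $C^*$ as before.

### 5.1. A local search algorithm.

The neighborhood of [3] has two operations. The first adds one copy of a facility. The second closes a multiset $T\subseteq S$ and opens $l\ge1$ copies of one facility $o$, where $lu_o\ge|N_S(T)|$.

In [3] this neighborhood is searched by a knapsack routine, which accounts only for moving the clients of $T$. The new copies usually have spare capacity, because $l$ is an integer. We obtain the sharper bound by offering this capacity to other clients.

Write $n_s=|N_S(s)|$ for a copy $s\in S$. For each $o\in F$, put
$$T_o=\{s\in S: f_s>n_s(c_{so}+f_o/u_o)\},\qquad l_o=\bigl\lfloor|N_S(T_o)|/u_o\bigr\rfloor+1.$$
We test two candidates for each $o$. One adds a copy of $o$, and the other replaces $T_o$ by $l_o$ copies of $o$. Both belong to the neighborhood of [3], and both are evaluated with a cheapest assignment.

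### 5.2. The analysis.

Suppose that none of these $2|F|$ candidates is cheaper than $S$. Let $G_o$ be the largest total gain $\sum_{j\in P}g_{oj}$ of a set $P$ of at most $u_o$ clients.

**Lemma 5.1 (service cost).** *We have $G_o\le f_o$ for every $o$, and*
$$cost_s(S)-C^*\le\sum_oy_oG_o\le F^*.$$

*Proof.* One new copy of $o$ saves at least $G_o$ in service cost, so $G_o\le f_o$. If $y_o>0$, the numbers $x_{oj}/y_o$ lie in $[0,1]$ and sum to at most $u_o$. Hence $\sum_jx_{oj}g_{oj}\le y_oG_o$. Sum over $o$. ∎

**Lemma 5.2.** *Every $o\in F$ satisfies*
$$\sum_{s\in S}\bigl(f_s-n_s(c_{so}+f_o/u_o)\bigr)^+\le f_o-G_o.$$

*Proof.* Let $e=l_ou_o-|N_S(T_o)|$ be the spare capacity, so that $1\le e\le u_o$. There is a set $P$ of at most $e$ clients, all with positive gain from $o$, whose total gain is at least $(e/u_o)G_o$.

In the second candidate, send all of $N_S(T_o)\cup P$ to the new copies. A client $j\in P$ saves $g_{oj}$, whether or not its old facility is closed. A client of $s\in T_o$ outside $P$ pays at most $c_{so}$ more. Therefore
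$$0\le l_of_o-\sum_{s\in T_o}(f_s-n_sc_{so})-\frac{e}{u_o}G_o.$$
Substituting $l_o=(e+\sum_{s\in T_o}n_s)/u_o$ shows that the sum in the lemma is at most $(e/u_o)(f_o-G_o)$. This is at most $f_o-G_o$, since $G_o\le f_o$. ∎

**Lemma 5.3 (facility cost).** $cost_f(S)\le2F^*+2C^*$.

*Proof.* Let $z_{so}$ be the average of $x_{oj}$ over $j\in N_S(s)$. If $n_s=0$, take $z_{so}=x_{oj}$ for one fixed client $j$. Then $\sum_oz_{so}=1$ and $0\le z_{so}\le y_o$. By Lemma 5.2,
$$cost_f(S)=\sum_{s,o}z_{so}f_s\le\sum_{s,o}z_{so}n_s\Bigl(c_{so}+\frac{f_o}{u_o}\Bigr)+\sum_oy_o(f_o-G_o).$$
For $j\in N_S(s)$ we have $c_{so}\le S_j+c_{oj}$. With (10), this bounds the first sum on the right by $cost_s(S)+C^*+F^*$. By Lemma 5.1, the second sum is at most $F^*-cost_s(S)+C^*$. ∎

Adding Lemmas 5.1 and 5.3 gives $cost(S)\le3(F^*+C^*)$. The lower bound of 3 against integral solutions is given in [3, section 5.2].

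**Theorem 5.4.** *For metric ∞-CFL with unit demands, the neighborhood of [3] has locality gap and fractional locality gap both equal to 3.*

If we stop when no candidate saves more than $\delta$, then $G_o\le f_o+\delta$, and the bound of Lemma 5.2 grows by at most $2\delta$. The final bound thus grows by at most $3\delta\sum_oy_o$. We may assume $y_o\le\sum_jx_{oj}$, so that $\sum_oy_o\le|C|$. Taking $\delta=\epsilon\,cost(S)/(3|C|)$ gives a polynomial time local search with ratio $3/(1-\epsilon)$. This improves the ratio $2+\sqrt3+\epsilon$ that [3] obtains from the same neighborhood after scaling. The result uses the candidates of section 5.1, and we make no claim about solutions at which only the knapsack routine of [3] has stopped.

## 6. Conclusions and open problems.

For single swaps in k-median, and for the two facility location neighborhoods, the fractional locality gap equals the ordinary one. For $p$-swaps the two gaps have the same limit, and the constant $3+2/p$ holds exactly when the LP has $p-1$ fewer medians.

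The main remaining question is whether $cost(S)\le(3+2/p)\,LP(k)$ holds for every $p$-swap local optimum. Our dual solution collects no payment for the $p-1$ facilities of $S\setminus T$, and we do not know how to recover it even for $p=2$. One may also ask whether the local optima of the modified objective of [11] can be certified, or improved, in time independent of the swap size.
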